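# A Near-Minimax Differentially Private Kernel Two-Sample Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalising a kernel mean difference by its covariance lets a two-sample test detect differences that the maximum mean discrepancy misses. It also makes the statistic hard to privatise, because one record can alter the normalisation. Raj, Law, Sejdinovic and Park calibrated noise for this statistic with a sensitivity bound that is polynomial in the number of features $J$ and the inverse ridge parameter $1/\gamma$. We show that this bound fails, and we replace it. After a monotone change of scale, the statistic has a majorant that equals it with high probability under every null distribution and has global sensitivity $O(\log n)$ for all $J$ and $\gamma$. From this construction and a polynomial-time variant we obtain pure differentially private tests with finite-sample level. We then determine the private minimax separation in the distance that the statistic estimates, assuming only bounded features. Our upper and lower bounds agree within a factor $\log n$ throughout, and within constants both for fixed $J$ and in the usual nonparametric range.

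## 1 Introduction

The outcome of a hypothesis test is computed from individual records and can reveal something about them. *Differential privacy* [2] limits this disclosure by requiring that no single record has much effect on the distribution of the output.

In *two-sample testing* we ask whether two samples share a distribution. Kernel tests compare mean feature vectors, most simply through the maximum mean discrepancy (MMD) [3]. The tests of [4, 5, 6] also normalise by a regularised covariance. Hagrass, Sriperumbudur and Li [7] showed that such normalisation attains minimax rates that the MMD test cannot.

Raj et al. [1] introduced private versions of the normalised test. Their Theorem 3.1 bounds the sensitivity of the statistic, and their Section 5 gives null limits for a fixed number of features. They prove no power guarantee. Later optimality results concern other distances. Kim and Schrab [8] gave a private permutation test that is minimax optimal in MMD. Private rates have also been obtained for Hölder densities [9], finite alphabets [10], and Gaussian means with known or bounded covariance [11, 12]. In none of these problems is the distance defined by a general unknown covariance that must be inverted on the private data.

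In this paper we treat that case. Suppose that feature differences lie in $\mathbb R^J$ and have norm at most $R$. Let $\gamma$ be the ridge parameter, and put
$$g=\frac{R^2}{(n-1)\gamma},\qquad d=\min\Big\{J,\frac{R^2}{\gamma},n\Big\}.$$
Let $\rho_*$ be the smallest regularised Mahalanobis distance that an $\epsilon$-private test can detect uniformly. Our main result, Theorem 5.2, is that $n\rho_*^2$ has order
$$r=\min\Big\{n,\ \ d+\frac1\epsilon,\ \ (1+g)\Big(\sqrt d+\min\Big\{\frac1\epsilon,\frac g{\epsilon^2}\Big\}\Big)\Big\},\tag{1}$$
up to a factor of at most $\log n$. To our knowledge this is the first minimax result for a private covariance-normalised kernel test. It rests on a dimension-free replacement for Theorem 3.1 of [1].

We borrow several ideas. Extending a statistic from typical datasets to all datasets is used for private testing in [11, 12]. Our outlier count is adapted from Sealfon and Ullman [13] and from Chaudhuri et al. [14], who treat U-statistics with a fixed kernel. Residual filtering for private least squares appears in [15], and leave-two-out normalisation in [16]. The link between truncated loss and penalised outlier sets is standard [17]. The lower bound uses a transport argument, as in [9], and a hidden direction of small variance, as in [19].

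Section 2 gives the background. Section 3 constructs the statistics and bounds their sensitivity. Sections 4 and 5 analyse them under the null and the alternative. The longer proofs are in the appendix.

## 2 Background

**Mean embedding and smooth characteristic function tests.** We observe independent i.i.d. samples $x_1,\dots,x_n\sim P$ and $y_1,\dots,y_n\sim Q$, with $n\ge3$, and test $H_0:P=Q$. Let $\phi$ be a fixed feature map into $\mathbb R^J$ with $\|\phi\|\le R/2$. The two feature maps in [1] have $R=\kappa\sqrt J$, where $\kappa/2$ bounds each coordinate. We allow $J=\infty$, which covers every bounded kernel with a separable feature space.

Put $z_i=\phi(x_i)-\phi(y_i)$, with sample mean $\bar z$ and unbiased sample covariance $\Sigma_n$. For $0<\gamma\le R^2$, the statistic of [1, 5] is
$$s_n=n\,\bar z^\top(\Sigma_n+\gamma I)^{-1}\bar z .$$
With $\mu=\mathbb Ez_1$ and $\Lambda=\mathbb Ez_1z_1^\top$, define the distance and the effective dimension by
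$$\rho^2=\mu^\top(\Lambda+\gamma I)^{-1}\mu<1,\qquad N=\operatorname{tr}\Lambda(\Lambda+\gamma I)^{-1}\le\min\{J,R^2/\gamma\}.$$
The population value of $s_n/n$ is $\rho^2/(1-\rho^2)$.

It is convenient to rescale. Let
$$\xi_i=\frac{z_i}{\sqrt{(n-1)\gamma}},\quad A=I+\sum_i\xi_i\xi_i^\top,\quad H_{ij}=\xi_i^\top A^{-1}\xi_j,\quad h_i=H_{ii},\quad T=\mathbf 1^\top H\mathbf 1 .$$
Then $\|\xi_i\|^2\le g$ and $\operatorname{tr}H\le2d$. Concavity of $\operatorname{tr}(I-A^{-1})$ gives $\mathbb E\operatorname{tr}H\le2N$. By the Sherman–Morrison formula,
$$s_n=\frac{(n-1)T}{n-T},$$
so $T$ and $s_n$ define the same tests.

**Differential privacy.** Two datasets are neighbours if they differ in one observation. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr(\mathcal M(\mathcal D)\in S)\le e^\epsilon\Pr(\mathcal M(\mathcal D')\in S)+\delta$$
for all neighbours and all events $S$. It is $\epsilon$-DP if $\delta=0$. The global sensitivity $GS(F)$ is the largest change of $F$ between neighbours. If $GS(F)\le B$, then adding Laplace noise of scale $B/\epsilon$ to $F$ is $\epsilon$-DP [2]. We take $0<\epsilon\le1$.

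**Privacy setting.** We use the trusted-curator setting of [1]. The curator releases one noisy statistic, which the tester compares with a public threshold.

Fix $\alpha\in(0,1/2)$. Let $\rho_*^2$ be the infimum of those $u\in(0,1]$ for which some $\epsilon$-DP test has Type I error at most $\alpha$ whenever $P=Q$, and Type II error at most $\alpha$ whenever $\rho^2\ge u$. Here the feature laws range over all distributions on the ball of radius $R/2$. The value $u=1$ is vacuous, so $\rho_*^2\le1$. Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$.

## 3 Trusted-curator setting

### 3.1 Perturbing the test statistic

Theorem 3.1 of [1] states that
$$GS(s_n)\le\frac{4\kappa^2J^{3/2}}{n\gamma}\Big(1+\frac{\kappa^2J}{n-1}\Big).$$
Its proof uses $\|\bar z\|^2\le\kappa^2J/n^2$, whereas only $\|\bar z\|^2\le\kappa^2J$ holds. The conclusion is also false.

**Proposition 3.1.** *For any $x,y$, with $\lambda=\|\phi(x)-\phi(y)\|^2/\gamma$,*
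$$GS(s_n)\ge\frac{\lambda(n\lambda+2n-1)}{n+\lambda}.$$

*Proof.* If every $x_i=x$ and every $y_i=y$, then $s_n=n\lambda$. Changing $y_n$ to $x$ gives $s_n=(n-1)^2\lambda/(n+\lambda)$. ∎

This lower bound tends to $\lambda(\lambda+2)$, so the stated bound fails for large $n$ for every nonconstant feature map. Read as a bound for $s_n/n$, it still fails when $\gamma$ is small. We therefore modify the statistic on atypical datasets.

### 3.2 Perturbing a truncated statistic

For any $u\in\mathbb R^n$, ridge regression gives
$$u^\top Hu=\|u\|^2-\min_\beta\Big\{\sum_i(u_i-\beta^\top\xi_i)^2+\|\beta\|^2\Big\}.$$
For $K\ge1$ we truncate the loss and set
$$\Phi_K(u)=\|u\|^2-\min_\beta\Big\{\sum_i\min\{(u_i-\beta^\top\xi_i)^2,K^2\}+\|\beta\|^2\Big\},\qquad \hat T=\Phi_K(\mathbf 1).$$

We also need a centred statistic. Let $A_{-j}$ and $A_{-ij}$ be $A$ with the indicated terms removed, and define
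$$U=\sum_{i\ne j}\xi_i^\top A_{-ij}^{-1}\xi_j,\qquad V=U-\sqrt{32(1+\operatorname{tr}H)/\alpha}.$$
With $w_i=1/(1-h_i)$ and $W=w^\top Hw$, the truncated version of $V$ is
$$\hat V=V+\Phi_K(w)-W .$$

**Theorem 3.2.** *On every dataset, $\hat T\ge T$ and $\hat V\ge V$. Moreover $GS(\hat T)\le K^2$, and $GS(\hat V)\le CK^2$ if $g\le1/4$.*

The proof is in Appendix B. The main difficulty is to show that a small $K$ suffices, which we do in Section 4.

### 3.3 Perturbing a filtered statistic

The truncated loss is not convex, and the direct way to minimise it takes exponential time. For small $g$ there is an efficient alternative with smaller sensitivity.

Let $\psi$ be the Huber loss with $\psi'(u)=\max\{-3,\min\{u,3\}\}$. Let $\tilde\beta$ minimise $\sum_i\psi(w_i-\beta^\top\xi_i)+\|\beta\|^2/2$, and put $\tilde p_i=\tilde\beta^\top\xi_i$. For a level $M>0$, define
$$m(\mathcal D)=\min\big\{m\in\mathbb N_0:\#\{i:|\tilde p_i|>M+8gm\}\le m\big\},\qquad \mathcal D_\tau=(\xi_i:|\tilde p_i|\le\tau),$$
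$$\bar V=\min\Big\{\frac{M^2}g,\ \ M\,m(\mathcal D)+\frac1M\int_{17M}^{18M}\max\{V(\mathcal D_\tau),0\}\,d\tau\Big\}.$$
On a subset of the data we recompute $A,H,w,U,V$ from the retained $\xi_i$, without rescaling them.

**Theorem 3.3.** *If $g\le M\le1/26$, then $GS(\bar V)\le CM$.*

The proof is in Appendix B. Computing $\bar V$ from the Gram matrix takes one convex quadratic program and at most $n+1$ evaluations of $V$, hence polynomial time.

## 4 Analysis of null distributions

Under the null, truncation usually changes nothing.

**Theorem 4.1.** *Let $P=Q$, let $\eta\in(0,1)$, and let*
$$K^2=128+256\min\{g,1\}\log(8n/\eta).\tag{2}$$
*Then $\Pr(\hat T=T)\ge1-\eta$. If $g\le1/4$, then also $\Pr(\hat V=V)\ge1-\eta$.*

The proof is in Appendix C. Theorems 3.2 and 4.1 together replace Theorem 3.1 of [1]. For fixed $\eta$, the sensitivity is $O(\log n)$ whatever $J$, $\kappa$ and $\gamma$ are. It is $O(1)$ once $\gamma\ge R^2\log n/n$.

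From now on, $K$ is given by (2) with $\eta=\alpha/4$, and $\ell=\min\{d,\log n\}$. Given a statistic $F$ with sensitivity bound $B$ from Section 3, the curator adds Laplace noise of scale $B/\epsilon$. The tester rejects when the result exceeds $t=(B/\epsilon)\log(1/\alpha)$. We use three choices of $F$.

- **Test I:** $F=\hat T-8d/\alpha$.
- **Test II:** $F=\hat V$, computed with $\gamma$ increased, if necessary, so that $g$ becomes $\min\{g,g_0\}$.
- **Test III:** $F=\bar V$ with $M=C_0(g/\epsilon+\sqrt{g\ell})$. This test is defined when $g(1/\epsilon+\ell)\le c_0$.

The constants $g_0,C_0,c_0$ depend only on $\alpha$. They are fixed in Appendix E, which also proves the next result.

**Theorem 4.2.** *Each test is $\epsilon$-DP and has Type I error at most $\alpha$ for every $P=Q$.*

## 5 Analysis of power

The following guarantees hold for each feature map and each pair $(P,Q)$. The tests do not need to know $N$.

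**Theorem 5.1.** *The Type II error is at most $\alpha$*

1. *for Test I, if $n\rho^2\ge C(d+K^2/\epsilon)$;*
2. *for Test II, if $n\rho^2\ge C(1+g)\big(\sqrt{1+\min\{N,n\}}+K^2/\epsilon\big)$;*
3. *for Test III, if $n\rho^2\ge C\big(\sqrt{1+N}+g/\epsilon^2+\sqrt{g\ell}/\epsilon\big)$.*

No private test does substantially better in the worst case.

**Theorem 5.2.** *With $r$ as in (1), for all $n\ge3$, $1\le J\le\infty$, $0<\gamma\le R^2$ and $0<\epsilon\le1$,*
$$c\,r\ \le\ n\rho_*^2\ \le\ C\,r\log n .$$
*The factor $\log n$ can be dropped in either of these cases:*

*(i) $d\ge\log^2n$ and $g\le1/\log n$;*

*(ii) $\epsilon\ge(\log n)/\sqrt d$.*

*It can always be replaced by $d^2$. The lower bound also holds for $(\epsilon,\delta)$-DP tests with $\delta\le\epsilon$.*

The proofs are in Appendices E and F.

In case (i), and also for fixed $J$ with constants depending on $J$, the theorem reads
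$$\rho_*^2\asymp\min\Big\{1,\ \frac{\sqrt d}n+\min\Big\{\frac1{n\epsilon},\frac{R^2}{\gamma n^2\epsilon^2}\Big\}\Big\}.$$
The first term has the order attained without privacy in [7]. The cost of privacy is additive and does not involve $J$.

For comparison, the test of [8] detects $\|\mu\|^2\ge CR^2(n^{-1}+(n\epsilon)^{-2})$. Through $\rho^2\le\|\mu\|^2/\gamma$, this guarantee covers
$$\rho^2\ge C\Big(\frac{R^2}{\gamma n}+\frac{R^2}{\gamma n^2\epsilon^2}\Big).$$
We recover that rate at $\gamma=R^2$, and we improve both terms as $\gamma$ decreases. For example, take $J\asymp R^2/\gamma\asymp\sqrt n$ and $\epsilon=n^{-3/8}$. The MMD guarantee is then $\rho^2\gtrsim n^{-1/2}$, while Test III attains the optimal $n^{-3/4}$ in polynomial time.

The difference is not only one of analysis. Two point masses at feature distance $\sqrt\gamma$ have $\rho^2=1/2$, and Test I separates them once $n\ge C(J+\epsilon^{-1}\log n)$. As $\gamma\to0$, their MMD becomes negligible beside the noise of order $R/(n\epsilon)$ added in [8].

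## 6 Conclusion

The covariance-normalised statistic can be privatised with noise that does not grow with the number of features, and the resulting tests are nearly minimax optimal. Some limitations remain. A factor of up to $\log n$ is open outside the cases listed in Theorem 5.2. We have an efficient algorithm only in the range of Test III. The lower bound is a worst case over bounded features, not a statement about each kernel. We have not optimised constants or treated the no-trusted-entity setting of [1].

# Appendix

## A Deleting observations

Since $0\preceq H\preceq I$ and $A\succeq I$, every dataset and every subset of it satisfies
$$\sum_jH_{ij}^2\le h_i\le g,\qquad |H_{ij}|\le g.\tag{3}$$
In this section $g\le1/4$, so $1\le w_i\le4/3$. Put $p=Hw$ and $\mathcal E=U-W$. A prime marks a quantity recomputed after deleting $\xi_j$, and $\Delta_{ij}=p_i'-p_i$ for $i\ne j$.

**Lemma A.1.**

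*(a) We have $\sum_{i\ne j}|w_i'-w_i|\le2h_j$, $\ |\operatorname{tr}H'-\operatorname{tr}H|\le h_j$, $\ |\mathcal E'-\mathcal E|\le Ch_j$ and $|\mathcal E|\le C\operatorname{tr}H$.*

*(b) We have $|\Delta_{ij}|\le Cg(1+|p_j|)$, and*
$$\sum_{i:i\ne j}\Delta_{ij}^2\le Ch_j(1+|p_j|)^2,\qquad \sum_{j:j\ne i}|H_{ij}\Delta_{ij}|\le C\sum_jH_{ij}^2(1+|p_j|).$$

*(c) We have $|U'-U|\le C\big(h_j+|p_j|+p_j^2+\sum_iH_{ij}^2|p_i|\big)$.*

*(d) Deleting $m\le1/g$ points changes $V$ by at most $Cm(gm+\|p\|_\infty+\|p\|_\infty^2)$.*

*Proof.* (a) Sherman–Morrison gives $H'_{il}=H_{il}+v_iv_l$, where $v_i=\sqrt{w_j}H_{ij}$ for $i\ne j$. By (3), $\|v\|^2\le w_j(h_j-h_j^2)=h_j$. This proves the trace bound. It also shows that $e_i:=w_i'-w_i=w_iw_i'v_i^2$ satisfies
$$0\le e_i\le3H_{ij}^2,\qquad\|e\|_1\le2h_j .$$

The rank-two Woodbury formula gives
$$G_{il}:=\xi_i^\top A_{-il}^{-1}\xi_l=\frac{H_{il}}{(1-h_i)(1-h_l)-H_{il}^2},\qquad|G_{il}|\le2|H_{il}|.\tag{4}$$
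Hence $\mathcal E=\sum_{i\ne l}f(H_{il},h_i,h_l)-\sum_iw_i^2h_i$, where
$$f(x,s,t)=\frac{x^3}{b(b-x^2)},\qquad b=(1-s)(1-t).$$
For $|x|\le1/4$ and $s,t\in[0,1/4]$, both $f$ and its gradient are bounded by $Cx^2$. Thus $|\mathcal E|\le C\operatorname{tr}H$, and the terms of $\mathcal E$ involving $j$ total at most $Ch_j$. By the mean value theorem and (3), the other terms change by at most
$$C\sum_{i,l\ne j}\big(H_{il}^2+(H'_{il})^2\big)(v_i^2+v_l^2)+C\|v\|^2\le Ch_j .$$

(b) Expanding $p'=H'(w_{-j}+e)$ and using $1+h_jw_j=w_j$ gives
$$\Delta_{ij}=w_jH_{ij}(p_j-w_j)+(H'e)_i .$$
The first two bounds follow from $\|H'e\|_2\le\|e\|_1\le2h_j$. For the third, note that $|(H'e)_i|\le3\sum_l|H_{il}|H_{lj}^2+|H_{ij}|$, and that
$$\sum_{j,l}|H_{ij}H_{il}|H_{lj}^2\le\frac12\sum_{j,l}(H_{ij}^2+H_{il}^2)H_{lj}^2\le g\sum_jH_{ij}^2 .$$

(c) The same expansion gives
$$W'-W=-2w_jp_j+w_j^2h_j+w_j(p_j-h_jw_j)^2+2e^\top p'-e^\top H'e .$$
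By (b), $|e^\top p'|\le3\sum_iH_{ij}^2|p_i|+Ch_j(1+|p_j|)$. Also $e^\top H'e\le4h_j^2$. Add the bound on $\mathcal E'-\mathcal E$.

(d) By (b), each deletion multiplies $1+\|p\|_\infty$ by at most $1+Cg$. So the sup norm stays below $C(\|p\|_\infty+gm)$ during all $m$ deletions. Apply (a) and (c) at each step. ∎

## B Sensitivity of $\hat T$, $\hat V$ and $\bar V$

**Proof of Theorem 3.2.** Truncation lowers the loss, so $\Phi_K(u)\ge u^\top Hu$. Each truncated term lies in $[0,K^2]$, so $GS(\hat T)\le K^2$.

For $\hat V$ it suffices to bound the effect of one deletion, since two neighbours become equal after one deletion from each. Removing the $j$th term changes the minimum in $\Phi_K(w)$ by at most $K^2$. The map $x\mapsto\min\{x^2,K^2\}$ is $2K$-Lipschitz, so updating the other weights changes that minimum by at most $4Kh_j$. By Lemma A.1(a), each of $\|w\|^2$, $\mathcal E$ and the square-root term changes by at most $C$. ∎

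**Proof of Theorem 3.3.** We use two properties of the Huber fit.

- **(H1)** One deletion changes each remaining $\tilde p_i$ by at most $4g$. Indeed, by Lemma A.1(a) the gradient of the objective changes everywhere by at most $(3+2g)\sqrt g\le4\sqrt g$. By strong convexity the minimiser moves by at most that much, as in [20].
- **(H2)** If $\|p\|_\infty\le1$ or $\|\tilde p\|_\infty\le1$, then $p=\tilde p$. Indeed, all residuals are then below 3 in absolute value, so the Huber and ridge first-order conditions coincide.

Now let $\mathcal D$ and $\mathcal D'$ be neighbours differing at index $j$, with primes referring to $\mathcal D'$. By (H1), $|\tilde p_i-\tilde p_i'|\le8g$ for $i\ne j$. Hence $|m(\mathcal D)-m(\mathcal D')|\le1$.

Put $m_0=M/g\ge1$. If both counts are at least $m_0$, then $\bar V=M^2/g$ on both datasets. Otherwise both counts are at most $2m_0$, and each dataset has at most $2m_0$ indices with $|\tilde p_i|>17M$.

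Fix $\tau\in[17M,18M]$. By (H1), the Huber fitted values of $\mathcal D_\tau$ are bounded by $18M+8gm_0=26M\le1$. By (H2), $\|p(\mathcal D_\tau)\|_\infty\le26M$. The same holds for $\mathcal D'_\tau$.

Reduce both subsets to their common indices other than $j$. Each needs at most $2m_0+1\le3m_0$ deletions. If $n_\tau$ is the total number of deletions, Lemma A.1(d) gives
$$|V(\mathcal D_\tau)-V(\mathcal D'_\tau)|\le CMn_\tau .$$
An index $i\ne j$ contributes to $n_\tau$ only when $\tau$ lies between $|\tilde p_i|$ and $|\tilde p_i'|$. At most $4m_0$ indices ever contribute, each on an interval of length at most $8g$. Therefore
$$\frac1M\int_{17M}^{18M}n_\tau\,d\tau\le2+\frac{32gm_0}M=34,$$
and $|\bar V(\mathcal D)-\bar V(\mathcal D')|\le CM$. ∎

## C Proof of Theorem 4.1

Under the null, the data have the same law as $(\sigma_i\xi_i)$ with independent uniform signs $\sigma_i$. The weights $w_i$ do not depend on the signs. Condition on the $\xi_i$, and move the signs to the responses by setting $u_i=\sigma_i$ for $\hat T$, or $u_i=\sigma_iw_i$ for $\hat V$. In both cases $|u_i|\le2$. We must show that $\Phi_K(u)=u^\top Hu$ with probability at least $1-\eta$.

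**The gain from discarding a set.** For $S\subseteq\{1,\dots,n\}$ let
$$L_S(\beta)=\sum_{i\notin S}(u_i-\beta^\top\xi_i)^2+\|\beta\|^2,\qquad \Gamma_S=\min L_\emptyset-\min L_S .$$
Then $\Gamma_S$ increases with $S$, and
$$\Phi_K(u)-u^\top Hu=\max_S\{\Gamma_S-K^2|S|\}.\tag{5}$$
Discarding $S$ is the same as choosing its responses freely. So $\min L_S$ is the minimum of $\|(I-H)^{1/2}(u-b)\|^2$ over vectors $b$ supported on $S$. It follows that $\Gamma_S=u^\top\Pi_Su$, where $0\preceq\Pi_S\preceq I$ has rank $|S|$ and does not depend on the signs.

For an independent standard Gaussian vector $Z$,
$$\mathbb Ee^{\Gamma_S/16}=\mathbb Ee^{Z^\top\Pi_S^{1/2}u/\sqrt8}\le\mathbb Ee^{Z^\top\Pi_SZ/4}\le2^{|S|/2}.$$
Thus, for each fixed $S$,
$$\Pr(\Gamma_S>6|S|+16x)\le e^{-x}.\tag{6}$$

If $g\ge1$, take $x=|S|\log(2n/\eta)$ and sum over nonempty $S$. With probability at least $1-\eta$, every $S$ has $\Gamma_S\le K^2|S|$, as required.

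**A smaller union bound when $g<1$.** For $m\ge1$, let $\mathcal S_m$ consist of the sets $\{i:|b^\top\xi_i|\ge K/2\}$, where
$$b=\frac K{4g}\sum_{s=1}^m\pm\xi_{i_s}.$$
This family does not depend on $\sigma$ and has at most $(2n)^m$ members. By (6), with probability at least $1-\eta/2$,
$$\Gamma_S\le6|S|+16m\log(8n/\eta)\quad\text{for all }m\ge1,\ S\in\mathcal S_m.\tag{7}$$
Let $\beta_0$ minimise $L_\emptyset$, so that $\beta_0^\top\xi_i=(Hu)_i$. By Hoeffding's inequality and (3), with probability at least $1-\eta/2$,
$$\max_i|u_i-\beta_0^\top\xi_i|\le2+\sqrt{8g\log(4n/\eta)}\le K/4.\tag{8}$$

Assume (7) and (8), and suppose that a nonempty $S$ attains the maximum in (5). Then $\Gamma:=\Gamma_S\ge K^2|S|>0$. Let $\beta_0+\delta$ minimise $L_S$. Every $i\in S$ has absolute residual at least $K$ at $\beta_0+\delta$, since otherwise restoring $i$ would improve (5). By (8), $|\delta^\top\xi_i|\ge3K/4$ on $S$. Since $L_S$ is quadratic,
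$$\|\delta\|^2+\sum_{i\notin S}(\delta^\top\xi_i)^2=L_S(\beta_0)-\min L_S\le\Gamma.\tag{9}$$

We approximate $\delta$ by the perceptron argument [18]. Start from $b=0$. While some $i$ has $|(\delta-b)^\top\xi_i|>K/4$, add $\pm K\xi_i/(4g)$ to $b$, with the sign of that inner product. Each step lowers $\|\delta-b\|^2$ by at least $K^2/(16g)$. The process therefore stops after $m$ steps, with $1\le m\le16g\Gamma/K^2$.

The set $S^+=\{i:|b^\top\xi_i|\ge K/2\}$ belongs to $\mathcal S_m$ and contains $S$. Each of its elements has $|\delta^\top\xi_i|\ge K/4$, so (9) gives $|S^+|\le|S|+16\Gamma/K^2\le17\Gamma/K^2$. By (7) and (2),
$$\Gamma\le\Gamma_{S^+}\le\frac{102+256g\log(8n/\eta)}{K^2}\,\Gamma<\Gamma .$$
This is a contradiction, so (5) equals zero. ∎

## D Moments of the fitted values

Write $\theta=n\rho^2$. The results of this section hold for all $P,Q$.

**Lemma D.1.** *If $q\ge2$ is even and $qg\le c$, then $\theta\le\mathbb EU\le C\theta$ and*
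$$\Big(\mathbb E\sum_i|p_i|^q\Big)^{1/q}\le Cg^{1/2-1/q}\big(\sqrt\theta+\sqrt q\,N^{1/q}\big).$$

*Proof.* **The signal.** Let $\nu=\mathbb E\xi_1$ and $\bar A=\mathbb EA_{-j}=I+\Lambda/\gamma$. Independence, Jensen's inequality and $\mathbb EA_{-12}\preceq\bar A$ give
$$\mathbb EU=n(n-1)\,\mathbb E\,\nu^\top A_{-12}^{-1}\nu\ge n(n-1)\,\nu^\top\bar A^{-1}\nu=\theta .$$
Put $u=n\bar A^{-1}\nu$, so that $\|u\|^2\le u^\top\bar Au\le2\theta$. Put also $\zeta=(A_{-j}-\bar A)u$. Since $n\nu=A_{-j}u-\zeta$,
$$\Theta_j:=n^2\nu^\top A_{-j}^{-1}\nu=u^\top\bar Au-u^\top\zeta+\zeta^\top A_{-j}^{-1}\zeta\le3\theta+\tfrac32\|\zeta\|^2 .$$

We use Bernstein's inequality in Hilbert space [21]: a sum of independent centred vectors of norm at most $b$, with total second moment at most $s^2$, has $L^q$ norm at most $C(\sqrt q\,s+qb)$. For $\zeta$ we may take $b=2g\|u\|$ and $s^2=2g\theta$. Hence
$$(\mathbb E\Theta_j^{q/2})^{1/q}\le C\sqrt\theta.\tag{10}$$
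As $A_{-12}^{-1}\preceq(1+g)A_{-1}^{-1}$, this also gives $\mathbb EU\le C\theta$.

**A self-bounding inequality.** For a random vector $a$, write $[a]=(\mathbb E\sum_i|a_i|^q)^{1/q}$. Put $X=[p]$, which is finite, and define
$$\delta_i=\max_{j\ne i}|\Delta_{ij}|,\qquad v_i^2=\sum_{j\ne i}|H_{ij}\Delta_{ij}|,\qquad s_i^{(j)}=n\,\xi_i^\top A_{-j}^{-1}\nu\ \ (i\ne j).$$
We have
$$p_i=w_ih_i+\sum_{j\ne i}w_jH_{ij},\qquad w_jH_{ij}=\xi_i^\top A_{-j}^{-1}\xi_j .$$
Multiply the first identity by $p_i^{q-1}$. In the $j$th term, add and subtract $(p_i+\Delta_{ij})^{q-1}$. This quantity does not depend on $\xi_j$, so in its product with $w_jH_{ij}$ we may replace $\xi_j$ by $\nu$ under the expectation. Consequently
$$X^q\le\mathbb E\sum_i\Big\{\Big(2h_i+\frac1n\sum_{j\ne i}|s_i^{(j)}|\Big)(|p_i|+\delta_i)^{q-1}+2q\,v_i^2(|p_i|+\delta_i)^{q-2}\Big\}.$$
By Hölder's inequality and symmetry in $j$,
$$X^q\le(2[h]+[s^{(1)}])(X+[\delta])^{q-1}+2q[v]^2(X+[\delta])^{q-2}.$$
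Either $X\le q[\delta]$, or $X+[\delta]\le(1+1/q)X$. In both cases, with $C$ independent of $q$,
$$X\le C\big([h]+[s^{(1)}]+\sqrt q\,[v]+q[\delta]\big).\tag{11}$$

**The four terms.** Let
$$Y=\Big(\mathbb E\sum_j\frac{h_j}g(1+|p_j|)^q\Big)^{1/q}\le(2N/g)^{1/q}+X .$$

- By (3), $[h]\le gY$.
- We have $\sum_i(s_i^{(1)})^2\le\Theta_1$ and $\max_i(s_i^{(1)})^2\le g\Theta_1$. So (10) gives $[s^{(1)}]\le Cg^{1/2-1/q}\sqrt\theta$.
- Lemma A.1(b) and Jensen's inequality give $v_i^q\le C^qg^{q/2-1}\sum_jH_{ij}^2(1+|p_j|)^{q/2}$. Summing over $i$ gives $[v]\le C\sqrt g\,Y$.
- Lemma A.1(b) gives $\sum_i\delta_i^q\le\sum_{i\ne j}|\Delta_{ij}|^q\le C^qg^{q-2}\sum_jh_j(1+|p_j|)^q$. So $q[\delta]\le Cqg^{1-1/q}Y\le C\sqrt{qg}\,Y$.

Thus (11) becomes
$$X\le Cg^{1/2-1/q}\sqrt\theta+C\sqrt{qg}\,\big((2N/g)^{1/q}+X\big).$$
For small $qg$, the last $X$ is absorbed into the left side. ∎

**Lemma D.2.** *Each of the following holds with probability at least $1-\alpha/4$.*

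*(a) If $g\le c$, then $V\ge\theta/2-C\sqrt{1+N}$.*

*(b) If $g\ell\le c$, then $\|p\|_\infty^2\le Cg(\theta+\ell)$.*

*Proof.* (a) The Efron–Stein inequality [22] bounds $\operatorname{Var}U$ by the sum over $j$ of the mean squared change on deleting $\xi_j$. Apply Lemma A.1(c), then Lemma D.1 with $q=2$ and $q=4$:
$$\operatorname{Var}U\le C\,\mathbb E\big(\operatorname{tr}H+\|p\|_2^2+\|p\|_4^4\big)\le C(N+\theta+g\theta^2).$$
By the inequalities of Chebyshev and Markov, with the stated probability,
$$V\ge\theta-C\big(\sqrt{1+N}+\sqrt\theta+\sqrt g\,\theta\big).$$
This gives the claim for small $g$. This part does not use $\gamma\le R^2$.

(b) If $\ell=\log n$, use Lemma D.1 with $q=2\lceil\log n\rceil$. Both $1/g$ and $N/g$ are at most $n$, so $[p]\le C\sqrt{g(\theta+\log n)}$. If $\ell=d$, use $p_i^2\le h_iW\le gW$ and $\mathbb EW\le\mathbb EU+C\,\mathbb E\operatorname{tr}H\le C(\theta+d)$. In both cases Markov's inequality finishes the proof. ∎

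## E Proofs of Theorems 4.2 and 5.1

Privacy follows from Theorems 3.2 and 3.3. The noise exceeds $t$ with probability $\alpha/2$. It therefore suffices to show that $\Pr(F>0)\le\alpha/2$ under the null, and that $\Pr(F<2t)\le\alpha/2$ under the alternative. Write $k=1/\epsilon$.

**Constants.** Take $g_0\le1/4$ small enough for Lemma D.2(a). For Test III we have $2t=C_1Mk$, where $C_1$ does not depend on $M$. Take $C_0\ge\max\{1,C_1\}$ large enough that Lemma D.2(b) gives $\|p\|_\infty\le M$ when $\theta=0$. Finally take $c_0\le1$ small enough for both parts of Lemma D.2, for $M\le1/26$, and for the last step below.

**Level.** Use the random signs of Appendix C. First, $\mathbb ET=\mathbb E\operatorname{tr}H\le2d$, so $\Pr(T>8d/\alpha)\le\alpha/4$. Second, (4) gives
$$\mathbb E_\sigma U^2=2\sum_{i\ne j}G_{ij}^2\le8\operatorname{tr}H,$$
so $\Pr(V>0)\le\alpha/4$. Theorem 4.1 now settles Tests I and II.

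For Test III, with probability at least $1-\alpha/2$ we have $V\le0$ and $\|p\|_\infty\le M$. By (H2), $m(\mathcal D)=0$ and no point is removed. Hence $\bar V=0$.

**Power of Test I.** With $u=(\Lambda+\gamma I)^{-1}\mu$, the Cauchy–Schwarz inequality gives
$$\hat T\ge T\ge\frac{(\sum_iu^\top z_i)^2}{\sum_i(u^\top z_i)^2+(n-1)\gamma\|u\|^2}.\tag{12}$$
The sum in the numerator has mean $\theta$ and variance at most $\theta$. The denominator has mean at most $\theta$. So $T\ge\alpha\theta/16$ with probability at least $1-\alpha/4-4/\theta$. This proves part 1.

**Power of Test II.** Increasing the ridge parameter to $\gamma'$ leaves a signal of at least $\theta\gamma/\gamma'\ge g_0\theta/(1+g)$. The new effective dimension is at most $\min\{N,n\}$, and $K$ does not increase. Part 2 follows from $\hat V\ge V$ and Lemma D.2(a).

**Power of Test III.** The cap satisfies $M^2/g\ge C_1Mk=2t$. So $\bar V\ge2t$ whenever $m(\mathcal D)\ge C_1k$.

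Otherwise $M+8g\,m(\mathcal D)\le9M$, and each $\mathcal D_\tau$ in the integral omits fewer than $C_1k\le1/g$ points. Both events of Lemma D.2 hold with probability at least $1-\alpha/2$. On them, Lemma A.1(d) gives, for all these $\tau$,
$$V(\mathcal D_\tau)\ge\frac\theta2-C\Big(\sqrt{1+N}+gk^2+k\sqrt{g\ell}+\sqrt{gk^2\theta}+gk\,\theta\Big).$$
Since $gk\le c_0$ is small, the hypothesis of part 3 makes this at least $\theta/4\ge C_1Mk$. Hence $\bar V\ge2t$. ∎

## F Proof of Theorem 5.2

Again $k=1/\epsilon$.

### F.1 Upper bounds

Recall that $n\rho_*^2\le n$ and $\min\{N,n\}\le d$.

Suppose first that $g(k+\ell)\le c_0$. Then $gk^2\le k$, $N\le d$, and
$$k\sqrt{g\ell}\le(\ell/\sqrt d)^{1/2}(\sqrt d+gk^2).$$
So Test III attains $Cr$ up to the factor $1+(\ell/\sqrt d)^{1/2}\le1+\ell^{1/4}$. This factor is at most 2 when $d\ge\log^2n$.

Suppose next that $g(k+\ell)>c_0$, and use the better of Tests I and II.

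- If $gk\ge c_0/2$, then $k\le C\min\{k,gk^2\}$. The loss is at most $CK^2\le C\log n$, and it is at most $C$ in case (i).
- Otherwise $gk<c_0/2<g\log n$, so $K^2k\le Cgk^2\log n$. In case (i) we also have $K^2k\le C\log n\le C\sqrt d$.

In case (ii), $K^2k\le C\sqrt d$ for every $g$, and Tests I and II attain $Cr$.

It remains to obtain the factor $d^2$ when $g(k+\ell)>c_0$. Here $gk\ge c/d$, so $r\ge c\min\{n,k/d\}$. We use subsample-and-aggregate [23]. Split the pairs into $\lceil Ck\rceil$ equal blocks, discarding any remainder, and let a block vote to reject if its own $T$ exceeds $8d$. By Markov's inequality and the argument after (12), each vote errs with probability at most $1/4$ once $n\rho^2\ge C'dk$. Add Laplace noise of scale $k$ to the vote count and compare it with half the number of blocks. This test is $\epsilon$-DP, and both errors are at most $\alpha$ by Chebyshev's inequality. Hence $n\rho_*^2\le\min\{n,C'dk\}\le Cd^2r$.

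### F.2 Lower bounds

Let $\varphi(\mathcal D)$ be the rejection probability of an $(\epsilon,\delta)$-DP test with $\delta\le\epsilon$. It changes by at most $1-e^{-\epsilon}+\delta\le2\epsilon$ between neighbours. For a null distribution and a mixture of alternatives, call $\mathbb E_1\varphi-\mathbb E_0\varphi$ the *gap*. A test with both errors at most $\alpha$ has gap at least $1-2\alpha$. Fix $\eta\in(0,1/8]$ with $\sqrt\eta+5\eta<1-2\alpha$. We identify observations with their feature vectors.

**A rare atom.** Let $Q$ be the point mass at 0. Let $P$ move mass $\pi=\eta\min\{1,k/n\}$ from 0 to a point of norm $R/2$. Against the null $(Q,Q)$, the gap is at most $2\epsilon n\pi\le2\eta$. Also $\rho^2=\pi^2/(\pi+4\gamma/R^2)$. Hence
$$n\rho_*^2\ge c\min\{n,k,gk^2\}.\tag{13}$$

**A hidden direction.** Let $D=\lfloor d\rfloor$, $0<\tau\le s\le1$, $a=1-s^2$ and $0<\pi\le1$. For a unit vector $v\in\mathbb R^D$, take independent
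$$Z\sim\mathcal N(\tau v,I-avv^\top),\qquad B\sim\mathrm{Bernoulli}(\pi).$$
Let $P_v$ and $Q_v$ be the laws of $Bf(Z)$ and $-Bf(Z)$, where
$$f(Z)=\frac R{8\sqrt D}\,Z\,\mathbf 1\{\|Z\|\le4\sqrt D\}.$$
The mixture draws $v$ uniformly from the sphere. The null uses $Z\sim\mathcal N(0,I)$, for which the two laws coincide.

We first bound the distance. Put $Z_1=v^\top Z$. Given $|Z_1|$ and the orthogonal part $Z_\perp$, the mean of $Z_1$ is $|Z_1|\tanh(\tau|Z_1|/s^2)\ge0$. With probability at least $c$ we have $s\le|Z_1|\le2s$ and $\|Z_\perp\|^2\le2D$. On that event $Z$ is not truncated, and the conditional mean is at least $\tau/2$. Thus
$$v^\top\mu\ge c\pi\tau R/\sqrt D,\qquad v^\top\Lambda v\le C\pi s^2R^2/D,$$
and so
$$\rho^2\ge\frac{(v^\top\mu)^2}{v^\top\Lambda v+\gamma}\ge\frac{c\,\pi^2\tau^2}{\pi s^2+D\gamma/R^2}.\tag{14}$$

Next we bound the gap. Condition on the $2n$ Bernoulli variables, whose law is the same under both hypotheses, and let $m$ of them equal 1. Under the null, $\varphi$ is a $[0,1]$-valued function of $m$ independent Gaussian vectors, with bounded differences $2\epsilon$. By Hoeffding's lemma and the bounded differences inequality, it is sub-Gaussian with variance proxy $\min\{1,4\epsilon^2m\}/4$. The transportation lemma [22] says that a function with variance proxy $\omega$ shifts in mean by at most $\sqrt{2\omega\,\mathrm{KL}}$ under a change of measure. So the conditional gap is at most
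$$\min\{1,2\epsilon\sqrt m\}\sqrt{\mathrm{KL}/2},\tag{15}$$
where KL is the divergence of the mixture law of the $m$ Gaussian vectors from their null law.

For directions $v,v'$ with $x=v^\top v'$, a two-dimensional Gaussian integral shows that the null inner product of the two likelihood ratios is
$$(1-a^2x^2)^{-1/2}\exp\Big(\frac{\tau^2x}{1+ax}\Big).$$
Since $x/(1+ax)\le x$ and $\mathrm{KL}\le\log(1+\chi^2)$,
$$\mathrm{KL}\le\log\mathbb E_D\big[(1-a^2x^2)^{-m/2}e^{m\tau^2x}\big].\tag{16}$$
Here $x$ is one coordinate of a uniform unit vector in $\mathbb R^D$, so that $\mathbb E_De^{\lambda x}\le e^{\lambda^2/(2D)}$.

**First choice of parameters.** Take $s=\pi=1$ and $\tau^2=\eta\sqrt D/n$. Then $m=2n$, $\mathrm{KL}\le2\eta^2$, and the gap is at most $\eta$. As $D\gamma\le R^2$, (14) gives
$$n\rho_*^2\ge c\sqrt d.\tag{17}$$

**Second choice, for $g\ge1$.** Take $\pi=\eta^2D/n$ and $s^2=\tau^2=\min\{1,(\sqrt D+k)/D\}$. By Markov's inequality, $\Pr(m>\eta D)\le2\eta$. The conditional gap is zero if $m=0$. So consider $1\le m\le\eta D$, which forces $D\ge8$.

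The density of $x$ is $b_D(1-x^2)^{(D-3)/2}$, where $b_j$ increases with $j$ and $b_{j+2}/b_j=j/(j-1)$. Hence
$$\frac{b_D}{b_{D-m}}\le\frac{D-1}{D-m-1}\le e^{2\eta}.$$
Replace $a$ by 1 in (16) and absorb the factor $(1-x^2)^{-m/2}$ into the density. This gives
$$\mathrm{KL}\le2\eta+\log\mathbb E_{D-m}e^{m\tau^2x}\le2\eta+\eta^2D\tau^4 .$$
By (15), the total gap is at most
$$2\eta+\sqrt\eta+\eta\min\{1,2\sqrt D/k\}\,(1+k/\sqrt D)\le\sqrt\eta+5\eta .$$
By (14), $n\rho^2\ge c\min\{D,gD\tau^2\}$. Since $g\ge1$,
$$n\rho_*^2\ge c\min\{d,\ g(\sqrt d+k)\}.\tag{18}$$

**Combining the bounds.** If $g\le1$, then $r\le2\sqrt d+2\min\{n,k,gk^2\}$, and we use (13) and (17). If $g\ge1$, then $r\le\min\{n,k\}+2\min\{d,g(\sqrt d+k)\}$, and we use (13) and (18). In both cases $n\rho_*^2\ge cr$. ∎
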